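\documentclass[12pt,reqno,oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.8cm,includeheadfoot]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\VC}{\operatorname{VCdim}}

\title[A Non-PAC Consistent Learner from a Maximal Chain]
{A Non-PAC Consistent Learner from a Maximal Chain of Borel Null Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 68Q32, 28A05; Secondary 28A12}
\keywords{PAC learning, VC dimension, consistent learning, maximal chain,
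outer measure, ZFC}

\begin{document}

\begin{abstract}
For a sufficiently regular concept class of finite Vapnik--Chervonenkis (VC)
dimension, any rule that returns a concept fitting the data is probably
approximately correct (PAC). Campos, Fernandes, and Rodrigues recently proved
in ZFC that Borel measurability of the concepts is not enough regularity, even
in VC dimension one. We give a short proof of their theorem, including the
conclusion that the true risk equals one with outer probability one at all
sample sizes. The class is any maximal chain of Borel null subsets of $[0,1]$,
together with $[0,1]$ itself. The learner returns a null concept whenever one
fits the data, and the sample is drawn from the union of the chain. The
argument uses no cardinal invariants and no transfinite recursion, and it needs
nothing about product measures beyond their existence and uniqueness. A small
change makes the rule fail under the uniform distribution.
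\end{abstract}

\maketitle

\section{Introduction}

By the fundamental theorem of statistical learning, in the form due to Blumer,
Ehrenfeucht, Haussler, and Warmuth \cite{BEHW}, all consistent learning rules
for a class of finite Vapnik--Chervonenkis (VC) dimension are PAC, provided
that the class satisfies a measurability condition called well-behavedness.
Adapting an example of Durst and Dudley \cite{DurstDudley}, the same authors
used the Continuum Hypothesis (CH) to show that the conclusion can fail for a
class of Borel sets of VC dimension one; see also \cite[Theorem~11]{BenDavid}.

Pestov \cite{Pestov} studied the problem under Martin's Axiom and asked whether
there is a counterexample that needs no axiom beyond those of Zermelo--Fraenkel
set theory with Choice (ZFC). Campos, Fernandes, and Rodrigues \cite{CFR} found
one. Their proof, the only earlier one known to us, builds a chain of Borel
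null sets by a transfinite recursion whose length is the additivity of the null
ideal. It then conditions Lebesgue measure on a Borel hull of the union, passes
to samples of size $n$ by an induction based on Tonelli's theorem, and defines
a learner from the ordinal indices of the chain.

In this paper, we give a simpler proof of their result.

\begin{theorem}[Campos--Fernandes--Rodrigues \cite{CFR}]\label{thm:main}
In ZFC, some class $\cC$ of Borel subsets of $[0,1]$ with $\VC(\cC)=1$ has a
consistent learning rule $L$ that is not PAC. Moreover, a target in $\cC$ and a
Borel probability measure can be fixed so that, for all $n\geq1$, the
$n$-samples on which $L$ has true risk one form a set of outer probability one.
\end{theorem}

We keep from \cite{CFR} the idea of using a chain of Borel null sets whose
union $Y$ is not null. Two observations shorten the rest. First, the chain need
not be well-ordered: the learner may return \emph{any} member of the chain that
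fits the data. Consistency is then immediate, and a maximal chain will do, by
the Zorn's lemma argument in a note of Elkies \cite{Elkies}. Second, the sample
can be drawn from $Y$ itself, regarded as a probability space. It then lies in
$Y^n$ by construction, which handles all sample sizes at once.

\section{Preliminaries}

Write $I=[0,1]$, let $\cB$ be its Borel $\sigma$-algebra, and let $\lambda$ and
$\lambda^*$ be Lebesgue measure and Lebesgue outer measure on $I$. A set $A$ is
\emph{null} if $\lambda^*(A)=0$. A \emph{chain} is a family of sets linearly
ordered by inclusion, and a \emph{Borel concept class} is a family
$\cC\subseteq\cB$. Our learning model is that of \cite{CFR}.

\begin{definition}[\cite{VC}]
A class $\cC$ \emph{shatters} a finite set $F$ if each subset of $F$ equals
$C\cap F$ for some $C\in\cC$. The \emph{VC dimension} $\VC(\cC)$ is the
supremum of the sizes of the finite sets that $\cC$ shatters.
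\end{definition}

A set $H\subseteq I$ \emph{fits} a labeled sample
$((x_i,b_i))_{i\leq n}\in(I\times\{0,1\})^n$ if $\one_H(x_i)=b_i$ for all $i$.
A \emph{target} $C\in\cC$ turns a sample $s=(x_1,\ldots,x_n)\in I^n$ into the
labeled sample $S_C(s)=((x_i,\one_C(x_i)))_{i\leq n}$. A (proper)
\emph{learning rule} $L$ consists of maps $L_n:(I\times\{0,1\})^n\to\cC$, one
for each $n\geq1$. It is \emph{consistent} if $L_n(S_C(s))$ fits $S_C(s)$
whenever $n\geq1$, $C\in\cC$, and $s\in I^n$.

\begin{definition}\label{def:pac}
Given a target $C\in\cC$ and a Borel probability measure $\mu$ on $I$, the
\emph{true risk} of $L$ at $s\in I^n$ is
\[
 r_{C,\mu,n}(s)=\mu\bigl(L_n(S_C(s))\mathbin\triangle C\bigr).
\]
We call $L$ \emph{PAC} if for all $\varepsilon,\delta>0$ there is an $N$,
independent of $C$ and $\mu$, such that
\[
 (\mu^{\otimes n})^*\{s\in I^n:r_{C,\mu,n}(s)>\varepsilon\}\leq\delta
 \qquad(n\geq N).
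\]
Here the \emph{outer probability} $(\mu^{\otimes n})^*(A)$ is the infimum of
$\mu^{\otimes n}(B)$ over the Borel sets $B\supseteq A$.
\end{definition}

We use the Axiom of Choice, in particular in the form of Hausdorff's maximal
principle: every family of sets contains a maximal chain. From measure theory
we need only the following basic facts; see
\cite[Sections~1.4, 1.5, and~2.5]{Folland}.

\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{fact:lebesgue}
Every null set lies in a Borel null set, and every Borel set is
$\lambda^*$-measurable. Recall that $E$ is \emph{$\theta$-measurable}, for an
outer measure $\theta$, if $\theta(A)=\theta(A\cap E)+\theta(A\setminus E)$ for
all sets $A$.
\item\label{fact:caratheodory}
(Carath\'eodory) An outer measure $\theta$ is countably additive on the
$\sigma$-algebra of $\theta$-measurable sets.
\item\label{fact:product}
For any probability space $(\Omega,\Sigma,\nu)$ and $n\geq1$, exactly one
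probability measure $\nu^{\otimes n}$ on $(\Omega^n,\Sigma^{\otimes n})$ gives
each measurable rectangle $A_1\times\cdots\times A_n$ the mass
$\prod_i\nu(A_i)$. Also, $\cB^{\otimes n}$ is the Borel $\sigma$-algebra of
$I^n$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}

The CH examples of \cite{DurstDudley,BEHW} cover $I$ by a chain of countable
sets. As in \cite{CFR}, it will be enough to cover a non-null set by a chain of
Borel null sets. We obtain the chain by the argument of Elkies \cite{Elkies},
applied to Borel null sets in place of arbitrary ones.

\begin{lemma}\label{lem:chain}
If $\cK$ is a maximal chain of Borel null subsets of $I$, then
$Y=\bigcup\cK$ is not null.
\end{lemma}

\begin{proof}
Otherwise there are a point $x\in I\setminus Y$ and a Borel null set
$N\supseteq Y\cup\{x\}$. Then $N$ properly contains every member of $\cK$, so
$\cK\cup\{N\}$ is a larger chain.
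\end{proof}

Next we make $Y$ into a probability space. This is the classical subspace
measure, and its behavior under products is also standard
\cite[Sections~214, 251, and~254]{Fremlin}. We prove what we use.

\begin{lemma}\label{lem:sample}
If $Y\subseteq I$ is not null, then
$\mu(B)=\lambda^*(B\cap Y)/\lambda^*(Y)$ defines a Borel probability measure on
$I$, and $(\mu^{\otimes n})^*(Y^n)=1$ for all $n\geq1$.
\end{lemma}

\begin{proof}
Consider the outer measure $\nu=\lambda^*/\lambda^*(Y)$ on the subsets of $Y$.
By \ref{fact:lebesgue}, applied to test sets $A\subseteq Y$, all members of the
$\sigma$-algebra $\Sigma=\{B\cap Y:B\in\cB\}$ are $\nu$-measurable. By
\ref{fact:caratheodory}, $(Y,\Sigma,\nu)$ is a probability space, so
$\mu(B)=\nu(B\cap Y)$ is a Borel probability measure.

Under the inclusion $Y^n\to I^n$, the preimage of a Borel rectangle
$\prod_iB_i$ is the rectangle $\prod_i(B_i\cap Y)$, whose
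$\nu^{\otimes n}$-measure is $\prod_i\mu(B_i)$. Hence the inclusion is
measurable and, by the uniqueness in \ref{fact:product},
\[
 \mu^{\otimes n}(B)=\nu^{\otimes n}(B\cap Y^n)
 \qquad\text{for all Borel }B\subseteq I^n.
\]
The right side equals $1$ whenever $B\supseteq Y^n$.
\end{proof}

It remains to choose the learner. Pestov \cite{Pestov} obtained a PAC rule for
the CH example by returning the first concept that fits, in an order that puts
the whole domain first. We put the whole domain last.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a maximal chain $\cK$ of Borel null subsets of $I$, and set
\[
 \cC=\cK\cup\{I\}.
\]
The class $\cC$ contains $I$ and, by maximality, $\varnothing$, so it shatters
singletons. Shattering a pair would require two incomparable concepts, and
$\cC$ is a chain. Thus $\VC(\cC)=1$.

For each labeled sample $\sigma$ of size $n$, choose
\[
 L_n(\sigma)=
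 \begin{cases}
  \text{a member of $\cK$ that fits $\sigma$},&\text{if there is one},\\
  I,&\text{otherwise}.
 \end{cases}
\]
This rule is consistent: a target fits its own labeled samples, so the second
case can arise only when the target is $I$.

By Lemma~\ref{lem:chain}, $Y=\bigcup\cK$ is not null. Let $\mu$ be the measure
of Lemma~\ref{lem:sample}, which vanishes on every member of $\cK$, and take
the target $I$. Let $s\in Y^n$. Each point of $s$ lies in a member of $\cK$,
and the largest of these $n$ sets fits $S_I(s)$. The rule therefore returns
some $K\in\cK$, and
\[
 r_{I,\mu,n}(s)=\mu(I\setminus K)=1.
\]
By Lemma~\ref{lem:sample}, $Y^n$ has outer probability one for every $n\geq1$.
In particular, $L$ is not PAC.
\end{proof}

\begin{remark}\label{rem:uniform}
One can also arrange that $\mu=\lambda$, as in the CH examples. Replace each
$K\in\cK$ by $(K+\mathbb Q)\cap I$. The result is a chain of Borel null sets
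that contains $\varnothing$ and has a non-null union $Y$, and the proof used
nothing else about $\cK$. Now, for each $m\geq1$, the sets
$Y\cap[k/m,(k+1)/m)$ with $0\leq k<m$ are translates of one another. As
$\mu(\{1\})=0$, each of these $m$ intervals has $\mu$-measure $1/m$. Thus
$\mu([0,q))=q$ for all rational $q\in I$, and so $\mu=\lambda$.
\end{remark}

\section{Conclusion}

Every maximal chain of Borel null subsets of $[0,1]$ becomes a counterexample
to consistent PAC learnability once the whole interval is added to it. The
length and order type of the chain play no role. For this reason the cardinal
invariant, the recursion, and the ordinal ranks in \cite{CFR} can all be
dropped, along with the case-by-case check of consistency. Forming the product
measure on $Y^n$ removes the Borel hull of $Y$ and the separate induction on
the sample size.

By Remark~\ref{rem:uniform}, the failure occurs in ZFC even when the
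distribution is fixed in advance to be uniform. As in \cite{CFR}, the result
concerns one badly chosen consistent rule, and we make no claim about whether
some other rule learns the same class.

\end{document}
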